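# The optimal width of tailored ReLU networks for MPC value functions with a scalar state

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **In linear MPC with a scalar state and a bounded feasible set, an optimal value function with $s$ quadratic pieces is known to equal a ReLU network with the inputs $x$ and $x^2$ and one hidden layer of width $2s$. We determine, up to two neurons, how far this width can be reduced in the worst case. We show that $(7s+1)/4$ neurons always suffice. Conversely, for every $s\ge2$, we construct an MPC problem with $s-1$ control inputs for which every such network needs at least $7(s-1)/4$ neurons. Both bounds carry over to the Q-function. With monomial inputs up to a problem-dependent degree, the worst-case width drops to $s+O(\sqrt s)$.**

## I. Introduction

In linear model predictive control (MPC), the control law is piecewise affine (PWA) and the optimal value function (OVF) is piecewise quadratic (PWQ) [1]. This structure can guide the choice of an artificial neural network (ANN) for learning either function. Exact descriptions of the control law are given in [2], [3].

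For the OVF, Teichrib and Schulze Darup [4] proposed to feed quadratic monomials into one layer of rectified linear units (ReLU). For a scalar state and $s$ bounded regions, they use $s$ neurons to remove the quadratic terms and another $s$ for the PWA remainder. This gives the width $2s$ for the OVF [4, Cor. 3] and $2s+1$ for the associated Q-function [4, Cor. 7].

Related work treats max-out activations [5], deep quadratic networks [6], the depth needed for piecewise polynomials [7], and approximate control laws [8]. To our knowledge, no smaller width and no matching lower bound are known for the architecture in [4]. The factor two looks unavoidable, since two coefficients can change freely at each region boundary.

The main contribution of this paper is to show that the optimal factor is $7/4$. For a scalar state, bounded regions, one hidden layer, and the inputs $(x,x^2)$, the worst-case width $w^*(s)$ satisfies
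$$\tfrac74(s-1)\;\le\; w^*(s)\;\le\;\tfrac74(s-1)+2. \tag{1}$$
The lower bound uses MPC problems with $s-1$ control inputs. It allows arbitrary real weights and neurons that switch anywhere.

Both proofs treat neurons like the bars of a framework with joints on a conic. Such frameworks are governed by Kalai's hyperconnectivity matroid [9]–[11], and we borrow two ideas from rigidity theory. First, $K_{3,3}$ carries a self-stress when its joints lie on a conic [12]. Our construction glues copies of this stress by the usual 2-sum. Second, a stress at a generic position can be differentiated, as in [13]. All facts about frameworks that we need are proved below.

Section II fixes the notation and the algebraic tools. Section III contains the construction, the lower bound, and a complement on richer inputs. Section IV gives an example, and Section V concludes.

## II. Preliminaries and background

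### A. Networks and value functions

We study ANN with one hidden layer of width $w$, i.e.,
$$\Phi(x)=W_0+\sum_{k=1}^{w}W_k\max\{0,q_k(x)\},$$
where each $q_k$ is an affine function of the network inputs. We call the ANN *quadratic* if its inputs are all monomials of degree one and two. Then the $q_k$ are arbitrary polynomials of degree at most two.

The OVF $V_N(x)$ is the minimum of $Px(N)^2+\sum_{k<N}\ell(x(k),u(k))$ with $\ell(x,u)=Qx^2+u^\top Ru\ge0$. The minimization is subject to $x(0)=x\in\mathbb R$, the dynamics $x(k+1)=Ax(k)+Bu(k)$, and polyhedral constraints $x(k)\in\mathcal X$, $u(k)\in\mathcal U$, $x(N)\in\mathcal T$. The OVF is continuous and PWQ [1]. We call the $r=s-1$ inner boundaries of its regions *breakpoints*. The Q-function is $Q_N(x,u)=\ell(x,u)+V_{N-1}(Ax+Bu)$.

### B. Jumps

The *jump* of a continuous piecewise polynomial at $t$ is the polynomial to the right of $t$ minus the polynomial to the left. It vanishes at $t$. Functions with the same jumps differ by a polynomial.

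We have $|q|=2\max\{0,q\}-q$, and polynomials are bounded below on compact intervals. On such an interval,
$$q_0(x)+\sum_{k=1}^{w}W_k|q_k(x)| \tag{2}$$
is therefore an ANN of width $w+1$ whose last neuron is always active.

### C. Derivations and valuations

We use the following standard facts [14], [15]. All fields, including residue fields, have characteristic zero.

If $y_1,\dots,y_\rho\in\mathbb F$ are algebraically independent over a subfield $\mathbb F_0$, then there are derivations $\partial_l$ of $\mathbb F$ that vanish on $\mathbb F_0$ and satisfy $\partial_ly_i=\delta_{li}$. If $z$ is algebraic over $\mathbb F_0(y_1,\dots,y_\rho)$ and a derivation $\partial$ vanishes on $\mathbb F_0$, then $\partial z$ is a linear combination of the $\partial y_i$ with coefficients independent of $\partial$.

A valuation extends to every extension field. We write valuations multiplicatively and speak of the *size* of an element. Elements of size $\le1$, $<1$, and $>1$ are *finite*, *infinitesimal*, and *infinite*, respectively. The residue of a finite $z$ is $\bar z$. The size of a polynomial is the largest size of a coefficient.

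The field $\mathbb K$ of real Puiseux series is a real closed valued field with residue field $\mathbb R$. By Tarski's transfer principle, a first-order statement about ordered fields with real parameters holds in $\mathbb K$ if it holds in $\mathbb R$. A derivation of $\mathbb R$ extends coefficientwise to $\mathbb K$, and the extension does not increase sizes.

## III. Optimal widths for PWQ functions

### A. Problem specification

**Problem 1.** Find the least $w^*(s)$ such that every OVF with a scalar state and $s$ bounded regions equals a quadratic ANN of width at most $w^*(s)$ on its domain.

We prove the upper bound in (1) first. We then develop a counting inequality for frameworks and derive the lower bound from it.

### B. Seven neurons for four breakpoints

The construction uses a nontrivial network that is identically zero.

**Theorem 1.** *Every continuous PWQ function $f$ with $s$ pieces on a compact interval equals a quadratic ANN of width at most $(7s+1)/4$.*

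*Proof.* Any jump at $t$ is the jump of $|x-t|\,m_t(x)$ for some affine $m_t$. If $m_t$ has no zero on the domain, this expression is one term of the form (2). In general, it is the difference of the two terms $|x-t|(m_t+M)$ and $M|x-t|$ with $M$ large. This gives the width $2r+1$, which proves the claim for $r\le4$.

Now let $r=4b+1+j$ with $b\ge1$ and $0\le j\le3$. Set $j$ breakpoints aside. Among the others, call the leftmost $2b$ points $\alpha_k,\alpha_k'$ for $k=1,\dots,b$, and call the rest $\beta_0<\dots<\beta_{2b}$. Choose nonzero $\lambda_{ki}$ with $\sum_{i=2k-2}^{2k}\lambda_{ki}(x-\beta_i)\equiv0$. Then
$$\big(|x-\alpha_k|-|x-\alpha_k'|+\alpha_k-\alpha_k'\big)\sum_{i=2k-2}^{2k}\lambda_{ki}|x-\beta_i|\equiv0, \tag{3}$$
because the first factor vanishes for $x\ge\beta_0$ and the second for $x\le\beta_0$.

Expanding (3) gives six *pair terms* $|(x-\alpha)(x-\beta)|$ and three terms $|x-\beta|$. Scale the $b$ identities successively so that $|x-\beta_{2k}|$ cancels in their sum for $0<k<b$. The sum reads
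$$\sum_{6b\text{ pairs}}\mu_{\alpha\beta}|(x-\alpha)(x-\beta)|+\sum_{\beta\in S}\nu_\beta|x-\beta|\equiv0, \tag{4}$$
where $S=\{\beta_0,\beta_{2b}\}\cup\{\beta_1,\beta_3,\dots,\beta_{2b-1}\}$ and all $\nu_\beta\ne0$.

Two different pair terms with a common root can produce any jump at that root. For $k=b,\dots,1$, we subtract multiples of pair terms from $f$ as follows.

1. Cancel the current jump at $\beta_{2k}$ with the pairs $(\alpha_k,\beta_{2k})$ and $(\alpha_k',\beta_{2k})$.
2. Cancel the jumps at $\alpha_k$ and $\alpha_k'$ with their pairs to $\beta_{2k-2}$ and $\beta_{2k-1}$.

No step affects a point treated earlier. Up to a quadratic polynomial, what remains is a sum of expressions $|x-t|m_t(x)$, with $t$ in $S$ or among the points set aside.

Finally, add $M$ times (4) to this representation of $f$. This replaces $m_\beta$ by $m_\beta+M\nu_\beta$, which has no zero on the domain for large $M$. Each $\beta\in S$ now costs one term. By (2), the width is $6b+(b+2)+2j+1=\lfloor(7s+1)/4\rfloor$. ∎

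### C. A counting inequality for frameworks

A neuron with two switching points causes opposite jumps there. The following definition abstracts this observation.

A *framework* over a field $\mathbb F$ consists of finitely many nodes $i$ with positions $x_i\in\mathbb F$ and two kinds of edges $e$, each with a factor $\gamma_e\neq0$.

- A *link* joins two nodes $i\ne j$ and carries the polynomials $J_{e,i}=-J_{e,j}=\gamma_e(x-x_i)(x-x_j)$.
- A *stub* meets one node $i$. Either it is *affine*, with $J_{e,i}=\gamma_e(x-x_i)$, or it has a *far root* $y_e$, with $J_{e,i}=\gamma_e(x-x_i)(x-y_e)$.

Every node meets an edge, and $\deg i$ counts edges of both kinds. Parallel links and equal positions are allowed. A framework is *affine* if all its stubs are affine.

The *load* at $i$ is $\sum_{e\ni i}J_{e,i}$, and a framework is *balanced* if all loads vanish. We often use the *cut rule*: the loads in a node set add up to the sum of the polynomials of its stubs and of the links leaving it.

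A *stress* is a family of scalars $s_e$, not all zero, with $\sum_{e\ni i}s_eJ_{e,i}=0$ for all $i$. The links are *independent* if no stress vanishes on all stubs.

For distinct positions, we expand
$$J_{e,i}=a_e(x-x_i)+b_{e,i}(x-x_i)^2. \tag{5}$$
For a link $e=\{i,j\}$, the value $a_e\neq0$ is the same at both ends, and $b_{e,i}=a_e/(x_i-x_j)$. An affine framework is thus balanced if and only if
$$\sum_{e\ni i}a_e=0,\qquad\sum_{e=\{i,j\}}\frac{a_e}{x_i-x_j}=0\qquad\text{for all }i. \tag{6}$$

Finally, a *ground field* is a subfield $\mathbb F_0$ that contains all far roots. Let $\rho$ be the transcendence degree of the positions over $\mathbb F_0$. For a framework $G$ with $p$ links, $h$ stubs, and $v$ nodes, we put
$$\Delta(G):=3p+2h+v-6\rho .$$
Our aim is to bound $\Delta$ from below for connected balanced frameworks. The first lemma is effective when the degrees are small.

**Lemma 2.** *Let $G$ be connected, balanced, and affine, with at least one stub, distinct positions, and independent links. Let $\mathcal B$ be a set of $\rho$ nodes whose positions are algebraically independent over $\mathbb F_0$. Then*
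$$\Delta(G)\ge-1+\sum_{j\notin\mathcal B}(6-\deg j).$$

*Proof.* We write $X^{[k]}$ for the coefficient of $x^k$ in a polynomial $X$. Let $\partial_l$, $l\in\mathcal B$, be derivations with $\partial_lx_i=\delta_{li}$ for $i\in\mathcal B$. They act on polynomials coefficientwise.

*Step 1: Quadratic families.* Let $\mathcal F$ be the space of families $(X_e)$ of polynomials of degree at most two such that $X_e$ is constant for every stub and $(x-x_i)^2$ divides $X_e-X_{e'}$ whenever $e,e'\ni i$. Such a family is equivalent to the data $\varphi_i=X_e(x_i)$ and $\psi_i=X_e'(x_i)$, subject to one condition per edge:
$$2\frac{\varphi_i-\varphi_j}{x_i-x_j}-\psi_i-\psi_j=0\ \ \text{(links)},\qquad-\psi_i=0\ \ \text{(stubs)}.$$
By (6), the sum of these linear forms with weights $a_e$ is zero. Hence $\dim\mathcal F\ge2v-p-h+1$.

Apply $\partial_l$ to the coefficients of this linear relation and evaluate the result at $X\in\mathcal F$. This yields
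$$\sum_{e=\{i,j\}}a_e\frac{(\varphi_i-\varphi_j)(\partial_lx_i-\partial_lx_j)}{(x_i-x_j)^2}=0 .$$
Taylor's formula gives $(\varphi_i-\varphi_j)/(x_i-x_j)^2=\psi_i/(x_i-x_j)-X_e^{[2]}$. With (6), we obtain
$$\sum_i\xi_i(X)\,\partial_lx_i=0,\qquad\xi_i(X):=\sum_{e\ni i}a_eX_e^{[2]}. \tag{7}$$

Define $\mathcal F_1\subseteq\mathcal F$ by $\xi_j=0$ for all $j\notin\mathcal B$. Define $\mathcal F_2\subseteq\mathcal F_1$ by requiring that, at every $j\notin\mathcal B$, all $X_e$ with $e\ni j$ coincide. These are $1$ and $\deg j-1$ conditions per node, so
$$\dim\mathcal F_1+\dim\mathcal F_2\ge2(2v-p-h+1)-\sum_{j\notin\mathcal B}\deg j. \tag{8}$$
By (7), all $\xi_i$ vanish on $\mathcal F_1$. Consequently,
$$\sum_{e\ni i}a_eX_e=\xi_i(X)(x-x_i)^2=0\qquad\text{for }X\in\mathcal F_1. \tag{9}$$

*Step 2: Cubic families.* Let $\mathcal C$ be the space of families $(C_e)$ of degree at most three with the following properties. Each stub has a constant $C_e$. For $e,e'\ni i$, the difference $C_e-C_{e'}$ is a multiple of $(x-x_i)^3$, and it is zero if $i\notin\mathcal B$. We claim that $f_e:=C_e^{[3]}$ vanishes for all $e$.

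The family $C'$ lies in $\mathcal F_2$, so (9) gives
$$\sum_{e\ni i}a_ef_e=0\qquad\text{for all }i. \tag{10}$$
For $l\in\mathcal B$, the family $3\,\partial_lC-(x-x_l)(\partial_lC)'$ also lies in $\mathcal F_2$. Indeed, a difference $\theta(x-x_i)^3$ becomes $3(x_l-x_i)(\partial_l\theta)(x-x_i)^2$ for $i\neq l$ and $-3\theta(x-x_l)^2$ for $i=l$. Since $\sum_{e\ni i}a_e=0$, equation (9) implies
$$\sum_{e\ni i}a_e\,\partial_lf_e=0 \tag{11}$$
for $i\ne l$. Moreover, $C'+\sum_{l\in\mathcal B}\partial_lC$ lies in $\mathcal C$. Applying (10) to this family shows that (11) also holds for $i=l$.

The value $z_i:=C_e''(x_i)/6$ is the same for all $e\ni i$. We have $f_e=(z_i-z_j)/(x_i-x_j)$ on links and $f_e=0$ on stubs. Insert this in (11) and sum over $i$. The terms with $\partial_lz_i$ cancel by (6), which leaves
$$\sum_i\eta_i\,\partial_lx_i=0,\qquad\eta_i:=\sum_{e=\{i,j\}}\frac{a_ef_e}{x_i-x_j}.$$
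For $i\notin\mathcal B$, all $f_e$ with $e\ni i$ agree, so $\eta_i=0$ by (6). Hence $\eta_l=0$ for $l\in\mathcal B$ as well. Together with (10), this says that $(a_ef_e)$ solves (6). Since the links are independent, $f=0$.

*Step 3: Counting.* Map $(X,Y)\in\mathcal F_1\oplus\mathcal F_2$ to the vector with entries $a_e(2X_e^{[2]}-Y_e^{[1]})$. This vector vanishes on stubs and, by (9), sums to zero at every node. As $G$ is connected, the image has dimension at most $p-v+1$.

Let $(X,Y)$ lie in the kernel. If two edges at $i$ have the differences $\theta(x-x_i)^2$ in $X$ and $\theta'(x-x_i)^2$ in $Y$, then $\theta=-x_i\theta'$. It follows that $X_e^{[1]}-2Y_e^{[0]}$ is the same on all edges. So $Y_e$ is the same constant on all stubs, and we subtract this constant from every $Y_e$.

Now $X+xY$ has the differences $\theta'(x-x_i)^3$ and lies in $\mathcal C$. Step 2 gives $Y_e^{[2]}=0$, so all $\theta'$ and $\theta$ vanish. Thus each of $X$ and $Y$ assigns one constant to all edges, and the kernel has dimension at most two. Comparison with (8) yields $3p+2h\ge5v-1-\sum_{j\notin\mathcal B}\deg j$, which is the claim. ∎

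To handle large degrees, we will separate frameworks by orders of magnitude. This uses the following *persistence property*. If an affine framework has a stress at positions that are algebraically independent over $\mathbb Q$, then the same graph has a stress at any positions. Indeed, the existence of a stress is a rank condition on a matrix whose entries are integer polynomials in the positions.

Call a framework over a valued field *normal* if all positions are finite and every stub has the form $\gamma(x-x_i)(1+\beta x)$ with infinitesimal $\beta$. The *level* of a node $i$ is the largest size of a polynomial $J_{e,i}$. The edges attaining it are *dominant at $i$*.

Let $H$ consist of all nodes, or of all nodes of infinite level. Its *pieces* are the connected components formed by the links that are dominant at both ends. We order the pieces by decreasing level. On each piece, we keep the edges that are dominant at its nodes, divide their polynomials by an element whose size is the common level, and take residues.

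**Lemma 3.** *Let $G$ be normal with independent links, and let the valuation be trivial on a subfield $\mathbb F_0$. Assume that the load at each node of $H$ has smaller size than the level of that node. Then each piece is a connected balanced framework over the residue field, with a ground field generated by $\mathbb F_0$ and the positions of the earlier pieces. Its stubs are affine if they come from stubs and non-affine if they come from links. A piece without stubs has no parallel links and satisfies $\rho<v$.*

*Proof.* After the division, the loads and the non-dominant edges have residue zero. This gives balance. Stubs become affine by normality. A link that is dominant at $i$ but not at $j$ leads to a higher level and becomes a stub with far root $\bar x_j$. Finally, parallel links would carry a stress. By persistence, so would the links of a piece without stubs and with $\rho=v$. Both contradict independence. ∎

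With these ground fields, the values $\rho$ of the pieces add up to the transcendence degree of $\{\bar x_i:i\in H\}$ over $\mathbb F_0$.

**Lemma 4.** *Let $G$ be a connected balanced framework with a ground field $\mathbb F_0$.*

*(a) If $G$ has no stubs, no parallel links, and $\rho<v$, then $\Delta(G)\ge-1$.*

*(b) If $G$ is affine and has a stub, then $\Delta(G)\ge-1$, and equality implies $\rho=v$.*

*(c) If $G$ has a stub, then $\Delta(G)\ge-1$.*

*Proof.* We use induction on $v$. For fixed $v$, we prove (a), (b), and (c) in this order, with an inner induction on the number of edges.

When we *remove* a node set, we add its positions to the ground field and turn the links leading to it into stubs. The remaining components are balanced. Each converted link contributes 2 instead of 3 to $\Delta$.

*Proof of (a).* Suppose $\Delta(G)\le-2$. Remove the set $Z$ of all nodes at some occupied position $x_0$. Let $p_Z$ count the links inside $Z$, and let $G_l$ be the remaining components, with $d_l$ stubs each. The cut rule gives $d_l\ge2$. The substitution $J(x)\mapsto x^2J(x_0+1/x)$ makes each $G_l$ affine without changing $\Delta(G_l)$, so (b) applies to it. We have $\rho\le1+\sum_l\rho_l$ and
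$$\Delta(G)=|Z|+3p_Z+\sum_l\big(\Delta(G_l)+d_l\big)-6+6\Big(1+\sum_l\rho_l-\rho\Big).$$
Therefore
$$\rho=1+\sum_l\rho_l,\qquad|Z|+3p_Z+\sum_l\big(\Delta(G_l)+d_l\big)\le4. \tag{12}$$

Assume first that we can choose $|Z|\ge2$. Then $p_Z=0$. Every node has degree at least two, so the last sum in (12) is at least $\sum_ld_l/2\ge|Z|$. This forces $|Z|=2$, degree two at both nodes of $Z$, and $\Delta(G_l)=-1$ for all $l$. By (b) and (12), the positions outside $Z$ are then algebraically independent. However, the two neighbors of a balanced node of degree two have equal positions, a contradiction.

So all positions are distinct. Two links whose polynomials cancel would then be parallel. Hence all degrees and all $d_l$ are at least three. Let $Z$ consist of a node of maximum degree. By (12), there is only one component $G_1$, and $\rho_1=\rho-1<v-1$. Part (b) gives $\Delta(G_1)\ge0$, so (12) forces $d_1=3$ and $\Delta(G_1)=0$.

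Every node of $G_1$ now has three edges with pairwise non-proportional polynomials. A stress that vanishes on one of them vanishes on all three. Thus the links of $G_1$ are independent, and Lemma 2 gives $\Delta(G_1)\ge2$, a contradiction.

*Reduction for (b) and (c).* Suppose the links are dependent. Subtract a multiple of a stress that vanishes on the stubs so that some link disappears. Let $G_0$ be a component of the result that contains a stub. Remove its nodes from the original $G$, leaving components $G_l$ with $d_l\ge1$ converted links each. By induction,
$$\Delta(G)\ge\Delta(G_0)+\sum_{l}\big(\Delta(G_l)+d_l\big)\ge-1 .$$
If $G$ is affine, then even $\Delta(G)\ge0$. Indeed, the cut rule for the coefficient of $x^2$ gives $d_l\ge2$, and if there is no $G_l$, the lost link contributes 3. From now on, the links are independent.

*Proof of (b).* For $v=1$, we have $h\ge2$, and the claim is clear. Let $v\ge2$. We consider four cases, each assuming that the earlier ones do not apply.

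1. *Two nodes have the same position.* Merge them and delete the links between them. This preserves balance and lowers $\Delta$ by at least one. By induction, $\Delta(G)\ge0$.

2. *There is a cut node $j$.* Split $G$ into smaller connected frameworks $G_1,G_2$ that share only $j$, and drop the stubs at $j$. By the cut rule, the resulting load at $j$ is affine in each part. At most one new affine stub per part restores balance. Each part then has a stub, since the links are independent.

   Translate each part by a new transcendental element. Then $\rho_l-1$ is the transcendence degree of the differences $x_i-x_j$ in $G_l$, so $\rho\le\rho_1+\rho_2-1$. We have added one node and at most two stubs. Hence $\Delta(G)\ge\Delta(G_1)+\Delta(G_2)+1\ge-1$. Equality forces $\rho=\rho_1+\rho_2-1=v_1+v_2-1=v$.

3. *Some node has degree at least six.* Its removal leaves a connected $G_1$ with a stub. It lowers $3p+2h+v$ by at least seven and $\rho$ by at most one. By (c), $\Delta(G)\ge\Delta(G_1)+1\ge0$.

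4. *All degrees are at most five.* Lemma 2 gives $\Delta(G)\ge-1+v-\rho$.

*Proof of (c).* After a rational translation, no far root is zero. Choose $\mathcal B$ as in Lemma 2, adjoin a new transcendental element $\delta$, and put $y_i=x_i/\delta$. Extend the $\delta$-adic valuation of $\mathbb F_0(y_i:i\in\mathcal B)(\delta)$ to $\mathbb F(\delta)$.

The substitution $J(x)\mapsto J(\delta x)$ moves the nodes to the $y_i$ and makes all far roots infinite. Delete the nodes with infinite $y_i$ and turn the links to them into stubs. The result is normal and balanced with independent links. Let it have $p'$ links, $h'$ stubs, $v'$ nodes, and $k'$ components. The residues of its positions have transcendence degree at least $\rho$ over $\mathbb F_0$.

Apply Lemma 3 to all its nodes, and let $g$ be the number of pieces. Every piece has $\Delta\ge-1$. For pieces with fewer than $v$ nodes, this is the induction hypothesis. A piece with $v$ nodes is affine, so (a) or (b) applies. At least $g-k'$ links join different pieces, and the pieces count each of these with weight at most 2. Thus
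$$3p'+2h'+v'-6\rho\ge-g+(g-k')=-k'.$$
If no node was deleted, then $k'=1$ and we are done. Otherwise, each of the $k'$ components contains a converted link, and $\Delta(G)\ge0$. ∎

### D. The matching lower bound

We first construct the MPC problems. Fix $0<t_1<\dots<t_r<1$ and $c_1,\dots,c_r>0$ with $\sum_ic_i<1$ such that these $2r$ numbers are algebraically independent over $\mathbb Q$. Put $g_i=1-\sum_{j>i}c_j$.

**Lemma 5.** *For every $L>1$, there is an MPC problem with a scalar state, $r$ control inputs, and box constraints whose OVF is*
$$V_1(x)=(1+g_0)x^2+\sum_{i=1}^rc_i\max\{0,x-t_i\}^2,\qquad x\in[-L,L]. \tag{13}$$

*Proof.* Let $y(x)=g_0x+\sum_ic_i\max\{0,x-t_i\}$, $y_j=y(t_j)$, and $\kappa_j=1/g_{j-1}-1/g_j>0$. Comparing slopes shows that the inverse of $y(x)$ is $x=y+\sum_j\kappa_j\min\{y,y_j\}$. Choose $A=P=Q=1$, $B=(1,\dots,1)$, $R=\operatorname{diag}(1/\kappa_j)$, $\mathcal X=\mathcal T=[-L,L]$, and $\mathcal U=\prod_j[-\kappa_jy_j,\kappa_jL]$.

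The input $u_j=-\kappa_j\min\{y(x),y_j\}$ is feasible and leads to the state $y(x)$. The partial derivatives of the cost are $2(y-\min\{y,y_j\})\ge0$, and they vanish unless $u_j$ is at its lower bound. So this input is optimal. Differentiating its cost gives $V_1'=2x+2y(x)$, and $V_1(0)=0$. ∎

As $L$ grows, networks for (13) lead to frameworks of the following kind. A *loaded framework* is a connected normal framework over $\mathbb K$ with distinct positions and independent links. Some $r'\ge1$ of its nodes lie at breakpoints $t_i$ and have the loads $c_i(x-t_i)^2$. The other $\sigma$ nodes have load zero, and we set $c_i=0$ for them.

For such a framework, we use the following notation.

- $w$ is the number of edges, and $h_\infty$ is the number of stubs of infinite size.
- $H$ and $T$ are the sets of nodes of infinite and finite level. They contain $r_H$ and $r_T$ breakpoints.
- $w_T$ is the number of edges meeting $T$.
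- $r_H+\tau$ is the transcendence degree of $\{\bar x_i:i\in H\}$ over $\mathbb Q$, so $\tau\ge0$.

**Lemma 6.** *A loaded framework satisfies*
$$w+h_\infty\ge2r'+\sigma\qquad\text{and}\qquad w_T\ge2r_T-\tau .$$
*The first inequality is strict if the framework has a stress after all stubs are replaced by affine ones.*

*Proof.* Let $S$ be $T$ or the set of all nodes. Let it contain $r_S$ breakpoints and meet $w_S$ edges. Choose derivations of $\mathbb R$ dual to $t_1,\dots,t_r,c_1,\dots,c_r$, keep the $2r_S$ that belong to breakpoints in $S$, and extend them to $\mathbb K$. Let $dz\in\mathbb K^{2r_S}$ list their values at $z$, and write $\xi\wedge\zeta=\xi\zeta^\top-\zeta\xi^\top$.

In the notation (5), we have $\sum_{e\ni i}a_e=0$ and $\sum_{e\ni i}b_{e,i}=c_i$. Hence
$$\sum_{i\in S}dc_i\wedge dx_i=\sum_{i\in S}\sum_{e\ni i}db_{e,i}\wedge dx_i. \tag{14}$$
The left side is the standard symplectic matrix. It keeps its rank $2r_S$ under infinitesimal perturbations.

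For a link $e=\{i,j\}$, the vector $\omega_e=d(x_i-x_j)/(x_i-x_j)$ is finite. The edges contribute to the right side of (14) as follows.

- A link inside $S$ contributes $da_e\wedge\omega_e$.
- A stub of finite size contributes an infinitesimal matrix, by normality. Any other stub contributes rank at most two.
- A link with $i\in S=T$ and $j\in H$ contributes $da_e\wedge dx_i/(x_i-x_j)+dx_j\wedge b_{e,i}\omega_e$. Since $b_{e,i}\omega_e$ is finite, replacing $dx_j$ by $d\bar x_j$ in the second summand is an infinitesimal change. The $d\bar x_j$ span at most $\tau$ dimensions, so these summands then have total rank at most $2\tau$.

It remains to bound the terms with a factor $da_e$. The framework has a stub by the cut rule, since its loads do not add up to zero. As it is connected, the equations $\sum_{e\ni i}a_e=0$, $i\in S$, are linearly independent. On the edges meeting $S$, their solution space $U$ has dimension $w_S-|S|$. Every derivative of $(a_e)$ lies in $U$. Expansion in a basis of $U$ shows that the terms with a factor $da_e$ have total rank at most $2(w_S-|S|)$.

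Comparing ranks gives $r'\le w-(r'+\sigma)+h_\infty$ and $r_T\le w_T-|T|+\tau$, which imply both inequalities.

Finally, let $S$ contain all nodes. A stress as in the statement gives a nonzero solution $(\alpha_e)\in U$ of (6), and thus $\sum_{\text{links}}\alpha_e\omega_e=0$. Including $(\alpha_e)$ in the basis of $U$ lowers the rank bound by two. ∎

**Theorem 7.** *Let $s=r+1\ge2$. For all sufficiently large $L$, every quadratic ANN that has the same jumps on $(-L,L)$ as the OVF (13) has width at least $7(s-1)/4$.*

*Proof.* *Step 1: From networks to frameworks.* Consider a neuron with $W_k\ne0$. At each simple zero of $q_k$ in $(-L,L)$, it has the jump $\pm W_kq_k$, with opposite signs if there are two such zeros. Take these zeros as nodes. Each neuron yields at most one edge, and the loads are the jumps of (13). Every stub has the form $\gamma(x-x_i)(1+\beta x)$ with $|\beta|\le1/L$.

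Suppose that fewer than $7r/4$ neurons suffice for arbitrarily large $L$. Then one graph occurs for arbitrarily large $L$. By the transfer principle, a framework with the same properties exists over $\mathbb K$ for an infinite $L$.

Delete the nodes at infinite positions and turn the links to them into stubs. The result is normal. Subtract stresses that vanish on the stubs until the links are independent, and discard nodes without edges. Every component that contains a breakpoint is now a loaded framework. It therefore suffices to prove $4w\ge7r'$ for loaded frameworks.

*Step 2: The main estimate.* Apply Lemma 3 to $H$ with $\mathbb F_0=\mathbb Q$. By Lemma 4, every piece $G_l$ has $\Delta(G_l)\ge-1$. Call the pieces and the individual nodes of $T$ *cells*, and let $\chi$ be their number.

Give weight 2 to the stubs of infinite size and weight 3 to all other edges. The total weight is $3w-h_\infty$. Each piece uses 3 for each of its links and 2 for each of its stubs. We also use 2 for each edge meeting $T$. These edges have finite size, so no piece uses them.

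Let $\lambda$ be the unused weight. Every link between different cells contributes at least one to $\lambda$. So does every stub that no piece uses. By connectivity, $\lambda\ge\chi-1$. With $|H|\le r_H+\sigma$, $|T|\ge r_T$, and Lemma 6, we obtain
$$\begin{aligned}3w-h_\infty&=\sum_l\Delta(G_l)+6(r_H+\tau)-|H|+2w_T+\lambda\\&\ge5r'-\sigma+\sum_l\big(\Delta(G_l)+1\big)+(\lambda-\chi)\\&\ge5r'-\sigma-1 .\end{aligned}$$
Adding $w+h_\infty\ge2r'+\sigma$ gives $4w\ge7r'-1$.

*Step 3: Equality is impossible.* Suppose $4w=7r'-1$. Then all pieces have $\Delta=-1$, the links between cells form a tree, and every stub is used by a piece. Consider a leaf of this tree, or its only cell.

The loads in this cell add up to $\sum c_i(x-t_i)^2$ with $c_i>0$. This sum is not the polynomial of a link, which is nonzero and has two distinct roots. It is also nonzero if there is only one cell. By the cut rule, the cell contains a stub. It is therefore a piece with an affine stub.

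At most one stub of this piece comes from a link. By the cut rule for the coefficient of $x^2$, none does. So the piece is affine, and Lemma 4(b) shows that its positions are algebraically independent. By persistence, the loaded framework has a stress once its stubs are made affine. Hence the first inequality in Lemma 6 is strict, a contradiction. ∎

Theorems 1 and 7 prove (1). They also settle the corresponding question for the Q-function.

**Corollary 8.** *Let the state be scalar and let $V_{N-1}$ have $s$ bounded regions. Then $Q_N$ equals, on its domain, a quadratic ANN in $(x,u)$ of width at most $(7s+1)/4$. For every $s\ge2$, there is such a problem with $N=2$ and $s-1$ control inputs that requires width at least $7(s-1)/4$.*

*Proof.* Substitute $Ax+Bu$ into the ANN from Theorem 1, and add $\ell(x,u)\ge0$ to the preactivation of the neuron that is always active. For the lower bound, the problem in Lemma 5 has $Q_2(x,0)=x^2+V_1(x)$, so Theorem 7 applies. ∎

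### E. Richer network inputs

In [4, Prob. 1], the inputs are part of the design, and $V_N-\Phi$ is only required to be PWA. The next theorem shows that the width $s$ obtained there is optimal among all analytic inputs. It also shows that the factor $7/4$ is specific to quadratic inputs.

**Theorem 8.** *(a) Let $V_1$ be as in (13). If $\Phi$ has real-analytic inputs on $[-L,L]$ and $V_1-\Phi$ is PWA, then $w\ge s$.*

*(b) Every continuous PWQ function with $s$ pieces on a compact interval equals an ANN of width at most $(\sqrt s+3)^2$ with the inputs $x,\dots,x^d$, where $d$ depends on the function.*

*Proof.* (a) Each region contains an interval on which no neuron switches and $V_1-\Phi$ is affine. There, the constant $V_1''$ is a sum of some of the functions $W_kq_k''$. By analyticity, this sum equals that constant everywhere. The $s$ constants $4-2\sum_{j>i}c_j$ are linearly independent over $\mathbb Q$ and lie in the rational span of $w$ functions. Hence $w\ge s$.

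(b) Let $k$ be the least positive odd integer with $k^2\ge s-1$. Add artificial breakpoints to obtain $k^2$ points $t_{ij}$, $1\le i,j\le k$, increasing in lexicographic order. Choose intervals $I_i=[z_i-\delta_i,z_i+\delta_i]$ that contain $t_{i1},\dots,t_{ik}$ in their interior and no other breakpoint. Put
$$F_j=\prod_i(x-t_{ij}),\qquad G_i=\Big(\frac{x-z_i}{\delta_i}\Big)^{2M}\prod_j(x-t_{ij}),\qquad \pi_{ij}=\frac{(-1)^{i+1}F_j}{x-t_{ij}}+\frac{G_i}{x-t_{ij}}.$$
The first summand of the polynomial $\pi_{ij}$ is positive on a neighborhood of $I_i$. The second is nonnegative outside $[t_{i1},t_{ik}]$. As $M\to\infty$, the second tends uniformly to zero on $[t_{i1},t_{ik}]$ and to $+\infty$ outside that neighborhood. Thus $\pi_{ij}>0$ on the domain for large $M$.

The function
$$\sum_{i,j}(-1)^{j+1}|x-t_{ij}|\,\pi_{ij}-\sum_j(-1)^{j+1}|F_j|-\sum_i|G_i|$$
has no jumps, so it is a polynomial. Up to a polynomial, the given function is $\sum_{i,j}|x-t_{ij}|m_{ij}(x)$ with affine $m_{ij}$. Adding a large multiple of the displayed expression reduces each breakpoint to one term, as in Theorem 1. The width is $k^2+2k+1\le(\sqrt s+3)^2$. ∎

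## IV. Numerical example

The identity (3) first applies for $s=6$. Consider the convex, continuously differentiable function
$$f(x)=6x^2+\sum_{t=-2}^{2}|x-t|(x-t),\qquad x\in[-3,3],$$
which has the jump $2(x-t)^2$ at each of its five breakpoints. Here, (3) reads
$$\big(|x+2|-|x+1|-1\big)\big(|x|-2|x-1|+|x-2|\big)\equiv0 .$$
Matching the jumps and subtracting ten times this identity leads to
$$\begin{aligned}f(x)={}&|x+2|\,\big(-13|x|+22|x-1|-10|x-2|\big)\\&+|x+1|\,\big(8|x|-19|x-1|+10|x-2|\big)\\&+6|x(x+3)|-2|(x-1)(x+13)|+|(x-2)(x+8)|\\&+8x^2+6x+5 .\end{aligned}$$
For instance, the jump of the right side at $0$ is $2x\,[-13(x+2)+8(x+1)+6(x+3)]=2x^2$. The expression has the form (2) with nine absolute values. It thus yields the width 10, whereas the construction in [4] uses 12 neurons.

## V. Conclusions and outlook

For a scalar state, bounded regions, and quadratic inputs, one hidden ReLU layer needs $7s/4+O(1)$ neurons in the worst case to describe the OVF or the Q-function exactly (see Thms. 1 and 7 and Cor. 8). Asymptotically, the networks in [4] can therefore be narrowed by one eighth and by no more. Inputs of problem-dependent degree reduce the factor to one (see Thm. 8).

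Two questions remain open. First, our lower bound uses $s-1$ control inputs, and single-input systems might admit narrower networks. Second, our construction relies on cancellations between large weights. It would be useful to know the optimal width under a bound on the weights, and whether training can find such networks.
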